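# A Short Proof of Jarre's Theorem on Integral Barriers for Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jarre gave a system of infinitely many linear inequalities in the plane for which integrating a scalar barrier function over the constraints never yields a self-concordant barrier function. His proof compares the scalar barrier with the logarithm, using estimates of Nesterov and Nemirovskii.

We prove the same theorem directly from the definition. On a line parallel to an edge of the feasible set, the integral satisfies a simple differential identity. This identity and its derivative, evaluated at one point of the line, give the result.

**AMS subject classification.** 90C34, 90C51.

**Key words.** Semi-infinite program, integral barrier, self-concordance.

## 1. Introduction

Extensions of interior-point methods to linear programs with a continuum of constraints have been studied by several authors, see e.g. [1, 4, 5, 6]. A natural approach replaces the usual sum of barrier terms by an integral. Jarre [2] showed that already for an example with two variables, no choice of the scalar barrier makes this integral a self-concordant barrier function. The purpose of this note is to simplify his proof, the only earlier one known to us.

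We use the setting of [2]. For continuous $a:[0,1]\to\mathbb R^n$ and $b:[0,1]\to\mathbb R$, the feasible set is

$$\mathcal S:=\{x\in\mathbb R^n \mid a(t)^Tx\le b(t)\ \text{ for } t\in[0,1]\}.$$

Let $\phi:(0,\infty)\to\mathbb R$ be a *scalar barrier*, that is, a convex monotone function with $\phi(r)\to\infty$ as $r\downarrow0$. In particular, $\phi$ is nonincreasing. At points satisfying all constraints strictly, put

$$\Phi(x):=\int_0^1\phi\big(b(t)-a(t)^Tx\big)\,dt. \tag{1}$$

Recall the definition from [3]. For $\vartheta\ge1$, a convex $C^3$ function $\Phi$ on $\operatorname{int}(\mathcal S)$ is a *$\vartheta$-self-concordant barrier function* for $\mathcal S$ if it has the barrier property

$$\Phi(x)\to\infty\quad\text{whenever } x \text{ tends to a boundary point of }\mathcal S, \tag{2}$$

and if, for all $x\in\operatorname{int}(\mathcal S)$ and $h\in\mathbb R^n$,

$$\big(\nabla\Phi(x)[h]\big)^2\le\vartheta\,\nabla^2\Phi(x)[h,h] \tag{3}$$

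and $|\nabla^3\Phi(x)[h,h,h]|\le2\,(\nabla^2\Phi(x)[h,h])^{3/2}$.

The example and the theorem in Section 2 are due to Jarre, as is the plan of contradicting (2). He tests the self-concordance conditions in a direction pointing towards the boundary. We test (3) in a direction parallel to the boundary, where no estimate of the growth of $\phi$ is needed.

## 2. The integral barrier function along an edge

**Jarre's example.** Let $n=2$ and

$$a(t)=\begin{pmatrix}-(t-\frac12)^2\\-1\end{pmatrix},\qquad b(t)\equiv0. \tag{4}$$

Then $\mathcal S=\{x\mid x_2\ge0,\ x_1+4x_2\ge0\}$, and $(4,0)$ is a boundary point.

Suppose that the function $\Phi$ in (1) is a $\vartheta$-self-concordant barrier function for $\mathcal S$. Since $\phi(r)=\Phi(0,r)$, the function $\phi$ is $C^3$, and we may differentiate under the integral sign. Fix $\epsilon>0$. For $u>0$, the substitution $s=|2t-1|$ gives

$$g(u):=\Phi(4u,\epsilon)=\int_0^1\phi(\epsilon+us^2)\,ds.$$

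Hence

$$g(u)+2u\,g'(u)=\int_0^1\frac{d}{ds}\Big(s\,\phi(\epsilon+us^2)\Big)\,ds=\phi(\epsilon+u). \tag{5}$$

Differentiating (5) at $u=1$ yields

$$3g'(1)+2g''(1)=\phi'(\epsilon+1)\le0. \tag{6}$$

By (3) with $x=(4,\epsilon)$ and $h=(4,0)$, followed by (6),

$$g'(1)^2\le\vartheta\,g''(1)\le-\tfrac32\vartheta\,g'(1),$$

so $|g'(1)|\le\frac32\vartheta$. Now (5) at $u=1$ shows that

$$\Phi(4,\epsilon)=\phi(\epsilon+1)-2g'(1)\le\phi(1)+3\vartheta .$$

This bound does not depend on $\epsilon$, which contradicts (2) as $\epsilon\downarrow0$. We have proved the following result.

**Theorem 1** (Jarre [2, Theorem 1]) *Let $\mathcal S$ be defined by the data* (4). *For every scalar barrier $\phi$ and every $\vartheta\ge1$, the function* (1) *fails to be a $\vartheta$-self-concordant barrier function for $\mathcal S$.*

### Discussion

The proof in [2] first deduces that $\phi$ is itself a $\vartheta$-self-concordant barrier function. It then takes the bounds $-\vartheta/r\le\phi'(r)\le-1/r$ from the theory in [3], integrates them to compare $\phi$ with the logarithm, and finally estimates an improper logarithmic integral. Identity (5) replaces all four steps. Its right-hand side involves only the slack of the constraints $t=0$ and $t=1$, which stays away from zero, so the singularity of $\phi$ never has to be examined.

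Our bound on $g'(1)$ is related to the standard inequality $\nabla\Phi(x)[y-x]\le\vartheta$ for $x,y\in\operatorname{int}(\mathcal S)$, see [3, Section 2.3]. Because of (6), that inequality is not needed either.

Of the three conditions in the definition, we used only (2) and (3). Each of these can be satisfied separately for the data (4). For $\phi(r)=-\log r$, the Cauchy–Schwarz inequality gives (3) with $\vartheta=1$. For $\phi(r)=1/r$, Fatou's lemma gives (2): at a boundary point the slack is a nonnegative polynomial on $[0,1]$ with a zero there, so its reciprocal has infinite integral.

The identities also show how quickly (3) fails when (2) holds. Let $\phi$ be any $C^2$ function on $(0,\infty)$, not necessarily convex or monotone, for which $M_\epsilon:=\Phi(4,\epsilon)\to\infty$ as $\epsilon\downarrow0$. The equalities in (5) and (6) remain valid and give $g'(1)=-\frac12M_\epsilon+O(1)$ and $g''(1)=\frac34M_\epsilon+O(1)$. Therefore

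$$\frac{g'(1)^2}{g''(1)}=\frac13M_\epsilon+O(1).$$

Thus the parameter $\vartheta$ required in (3) at the point $(4,\epsilon)$ is at least a third of the value of $\Phi$ at that point, up to a bounded term.
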